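# Separation-network synthesis with linear costs: rigorous super-structure through a single balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovács, Ercsey, Friedler and Fan (2000) studied networks of simple sharp separators, dividers and mixers in which each separator costs its mass load times a nonnegative constant fixed by its type, and the other units are free. They showed that a feasible problem of this class has a loopless optimal network. They also showed that their algorithm SNS-LMSG yields a rigorous super-structure when each feed-stream consists of consecutive components. Their proof combines an induction on the number of components with two iterated network transformations. A simpler proof of both statements is given here. A value is assigned to every stream, and one inequality per operating unit is summed over the network. All internal streams cancel, so loops need no special treatment. The only outside result used is the separating hyperplane theorem, and the existence of an optimum is proved along the way.

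*Keywords:* Process synthesis; Separation network; Rigorous super-structure; Value function; Convexity

## 1. Introduction

A separation-network synthesis (SNS) problem asks for the cheapest of infinitely many networks, which may blend and recycle streams in any pattern. An optimum computed on one fixed structure is therefore global only if no other structure can do better. Kovács et al. (2000) supplied such a guarantee for sharp separators with proportional costs. With it they replaced the nonconvex models of earlier work (see e.g. Quesada & Grossmann, 1995) by a linear program. The method was later extended to separators of several classes (Heckl, Kovács, Friedler, Fan & Liu, 2007).

The original proof is the only one known to us. It starts from an optimal network, whose existence is assumed, and classifies the paths from the feed-streams to the separators. A first transformation is repeated until no separator is reached by paths of both classes. A subnetwork is then replaced by induction on the number of components. Finally, a second transformation is repeated until all mixers stand at the product-streams. Each transformation needs its own termination argument. The present paper replaces these steps with one balance over the given network, which is never modified. The theorems and the algorithm are those of Kovács et al.; the contribution is the proof.

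The ingredients have well-known antecedents. Bounding the load of a cascade by balancing a value function goes back to Dirac's work on isotope separation (see Cohen, 1951; Borisevich, Sulaberidze & Wood, 2003). Optimizing a linear payoff over decision rules, to obtain a function that is monotone under mixing, is familiar from the comparison of experiments (Blackwell, 1953). Fritz (2017) uses hyperplane separation to characterize the convertibility of general resources by additive monotones. Convexity of attainable regions for separator networks appears in Conner and Manousiouthakis (2013). No result from these works is needed below.

## 2. Rigorous super-structure

The class of problems and the notion of a rigorous super-structure are fixed first. The two theorems and the algorithm follow.

### 2.1. Networks and super-structures

There are $n$ ranked components. A stream is a vector $v\in\mathbb R^n_{\ge0}$, and its mass $|v|$ is the sum of its entries. For a set $I$ of components, $v|_I$ is obtained from $v$ by setting the entries outside $I$ to zero. Three kinds of operating units are available.

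- A *mixer* has one outlet, equal to the sum of its inlets. It costs nothing.
- A *divider* has one inlet $v$. Its outlets are nonnegative multiples of $v$ that add up to $v$. It costs nothing.
- A *separator* of type $i$, where $1\le i<n$, has one inlet $v$, top outlet $v|_{\{1,\dots,i\}}$ and bottom outlet $v|_{\{i+1,\dots,n\}}$. It costs $d_i|v|$, where the degree of difficulty $d_i\ge0$ is a given constant.

An instance specifies nonzero feed-streams $f_1,\dots,f_r$ and product-streams $p=(p_1,\dots,p_m)$. A *feasible network* is a finite directed graph with a stream, possibly zero, on each arc. It has one source for each feed-stream, with a single arc carrying $f_k$, and one sink for each product-stream, with a single arc carrying $p_j$. Every other node is an operating unit obeying the rules above.

Loops, i.e. directed cycles, are permitted. The cost of a network is the sum of the costs of its separators. An instance is *feasible* if it has a feasible network, and a feasible network is *optimal* if no other is cheaper.

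**Definition** (after Kovács et al., 2000). A structure generated for each instance of a class is a *rigorous super-structure* for that class if, whenever the instance is feasible, streams can be assigned to its arcs so that it becomes an optimal network.

### 2.2. Rigorous super-structure generation for linear costs

The first theorem says that recycling is never needed.

**Theorem 1.** *Every feasible SNS problem with simple sharp separators, dividers, mixers and the proportional costs of Section 2.1 has an optimal network without loops (see Appendix A for the proof).*

For the algorithm it is assumed, as in the source, that the components present in each feed-stream form an interval of the ranked list. Algorithm SNS-LMSG may then be stated as follows, with every divider labelled by an interval.

1. Link each feed-stream to a new divider, labelled by the components of that feed-stream. Link a new mixer to each product-stream.
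2. While an unprocessed divider remains, choose one, let $I$ be its label, and process it:
   - For each $i$ with $i,i+1\in I$, link the divider to a new separator of type $i$. Link the two outlets of this separator to new dividers, labelled $\{c\in I:c\le i\}$ and $\{c\in I:c>i\}$.
   - Link the divider to the mixer of each product-stream that contains all components of $I$.

**Theorem 2.** *For the SNS problems of Section 2.1 in which each feed-stream consists of consecutive components, algorithm SNS-LMSG terminates, and its output is a rigorous super-structure (see Appendix A for the proof).*

## 3. Mathematical programming model

Apart from the mixer outlets, every arc $e$ of the generated structure enters or leaves exactly one divider. If that divider has label $I$ and descends from feed-stream $f_k$, put $b_e=f_k|_I$. Assign a variable $x_e\ge0$ to the arc. In this notation, the linear program of Kovács et al. (2000) is

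$$\min\ \sum_{i=1}^{n-1}\ \sum_{e\text{ enters a separator of type }i} d_i\,|b_e|\,x_e \tag{1}$$

subject to

$$x_e=1\qquad\text{if } e \text{ leaves a source}, \tag{2}$$

$$x_e=\sum_{e'\text{ leaves }D}x_{e'}\qquad\text{if } e\text{ enters divider }D, \tag{3}$$

$$x_e=x_{e'}\qquad\text{if } e\text{ enters and }e'\text{ leaves the same separator}, \tag{4}$$

$$\sum_{e\text{ enters mixer }j}x_eb_e=p_j\qquad (j=1,\dots,m). \tag{5}$$

Given a solution, put the stream $x_eb_e$ on arc $e$ and $p_j$ on the outlet of mixer $j$. By (2)–(5), this is a feasible network, and its cost is (1). The proof of Theorem 2 exhibits a solution whose cost is the minimum over all networks.

## 4. Examples

The first example shows the balance of Appendix A at work. The second shows why the assumption on the costs matters. Neither is used in the proofs.

### 4.1. Example 1

In Example 1 of Kovács et al. (2000), the data are $f_1=(10,10,10)$, $p_1=(6,4,2)$, $p_2=(4,6,8)$ and $d_1=d_2=1$. Their network bypasses 20% of the feed to product 1 and 40% to product 2. It sends 20% through a separator of each type, with the top outlets going to product 1 and the bottom outlets to product 2. Its cost is 12.

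In the notation of Appendix A, take $\lambda_0=1$, $\lambda_1=(-3,0,3)$ and $\lambda_2=0$. A plan $T$ without separators has $w(T(f_1))=0$. Any other plan costs at least 30, while its deliveries contribute at least $-30$ to $w$. Hence $\varphi(f_1)=0$. For any feasible network of cost $C$, with or without loops, inequality (A5) gives

$$0\le C+\lambda_1\cdot p_1=C-12 .$$

### 4.2. Example 2

Kovács et al. observe, in discussing their model, that its coefficients could also depend on the non-key components in a separator's inlet. Neither theorem holds for arbitrary dependence of this kind.

Take feed-streams $(1,1,0)$ and $(0,0,1)$, and product-streams $(1,0,0)$ and $(0,1,1)$. Let the degree of difficulty be 1 if the inlet contains component 3, and 2 otherwise. The generated structure must separate the whole first feed-stream, at cost 4. Blending a fraction $\varepsilon\in(0,1]$ of the second feed-stream into the first before separating costs only $2+\varepsilon$.

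Moreover, every feasible network costs more than 2, so no optimum exists. To see this, let $\psi(v)=v_1+v_2$ if $v_1v_2>0$, and $\psi(v)=0$ otherwise. The total of $\psi$ is 2 on the feed-streams and 0 on the product-streams, and mixers and dividers cannot lower it. Summing over the units shows that the values of $\psi$ on the separator inlets add up to at least 2. A separator whose inlet has $\psi(v)>0$ costs strictly more than $\psi(v)$.

Both theorems do remain true if the presence of further components never lowers the difficulty (see Remark 2 in Appendix A).

## 5. Conclusions

For simple sharp separators with proportional costs, and free dividers and mixers, one balance on stream values shows that trees of separators operating in parallel are as good as any network. The existence of a loopless optimum and the placement of the mixers follow together. For feed-streams of consecutive components, the trees used lie in the structure generated by algorithm SNS-LMSG, which is therefore rigorous.

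## Appendix A. Proofs of Theorems

The following form of the separating hyperplane theorem is used (Rockafellar, 1970, Corollary 11.4.2). *If $K$ and $L$ are disjoint nonempty closed convex subsets of $\mathbb R^N$ and $K$ is bounded, then there is a linear function $w$ with $w(z)>w(y)$ for all $z\in K$ and $y\in L$.*

A *plan* is a finite binary tree of separators in which each leaf is marked with a product index. A single leaf, i.e. a bypass, is also a plan. When a stream $v$ is fed to the root of a plan $T$, write

$$T(v)=(t,q_1,\dots,q_m),$$

where $t$ is the cost incurred and $q_j$ is the total stream delivered to the leaves marked $j$. The map $v\mapsto T(v)$ is linear.

A plan is *proper* for $v\ne0$ if none of its streams is zero. Its leaves then carry disjoint nonempty sets of components, so there are at most $n$ leaves. Hence only finitely many plans are proper for $v$. Any plan can be made proper for $v$ with the same deliveries and no greater cost: omit each separator that passes its whole inlet to one outlet, together with the empty branch.

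Let $K$ be the convex hull of the finitely many points

$$T_1(f_1)+\dots+T_r(f_r),\qquad T_k\text{ proper for }f_k .$$

**Lemma.** *If a feasible network has cost $C$, then $(t,p)\in K$ for some $t\le C$.*

**Proof.** Otherwise $K$ is disjoint from the half-line $L=\{(t,p):t\le C\}$. Then some linear function

$$w(t,q_1,\dots,q_m)=\lambda_0t+\sum_j\lambda_j\cdot q_j$$

is larger at every point of $K$ than at every point of $L$. Letting $t\to-\infty$ on $L$ shows that $\lambda_0\ge0$. Define the *value* of a stream by

$$\varphi(v)=\min_{\text{plans }T}\ w(T(v)).$$

Clearly $\varphi(0)=0$. For $v\neq0$, making a plan proper does not increase $w(T(v))$, because $\lambda_0\ge0$. The minimum therefore exists and is attained by a proper plan.

At a mixer with inlets $u_a$ and outlet $v$, apply a best plan for $v$ to each $u_a$. By linearity,

$$\sum_a\varphi(u_a)\le\varphi(v). \tag{A1}$$

At a divider with inlet $v$ and outlets $u_a$, the identity $\varphi(\alpha v)=\alpha\varphi(v)$ for $\alpha\ge0$ gives

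$$\varphi(v)=\sum_a\varphi(u_a). \tag{A2}$$

A separator of type $i$ with inlet $v$, followed by best plans for its outlets $v'$ and $v''$, is itself a plan. Thus

$$\varphi(v)\le\varphi(v')+\varphi(v'')+\lambda_0d_i|v|. \tag{A3}$$

Finally, the bypass to product $j$ is a plan, so

$$\varphi(p_j)\le\lambda_j\cdot p_j. \tag{A4}$$

Add (A1)–(A3) over all units of the network. An arc from a unit to a unit appears once on each side and cancels, whether or not it lies on a loop. If an arc runs directly from a source to a sink, add its value to both sides. With (A4), this leaves

$$\sum_k\varphi(f_k)\ \le\ \lambda_0C+\sum_j\varphi(p_j)\ \le\ w(C,p). \tag{A5}$$

The derivation of (A5) used nothing about the linear function $w$ except $\lambda_0\ge0$. Its left side equals $w\big(\sum_kT_k(f_k)\big)$ for suitable proper plans $T_k$, so it is the value of $w$ at a point of $K$. Since $(C,p)\in L$, this contradicts the choice of $w$. ∎

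**Proof of Theorem 1.** The set $\{t:(t,p)\in K\}$ is compact, and it is nonempty by the lemma. Let $C^*$ be its least element. By the lemma again, no feasible network costs less than $C^*$. By the definition of $K$, there is a finite sum

$$(C^*,p)=\sum_s\theta_s\sum_kT_{k,s}(f_k),\qquad \theta_s>0,\quad\sum_s\theta_s=1, \tag{A6}$$

with each $T_{k,s}$ proper for $f_k$. Divide each $f_k$ into the streams $\theta_sf_k$, feed $\theta_sf_k$ to its own copy of $T_{k,s}$, and collect all leaves marked $j$ in a mixer for product $j$. This network has no loop. By (A6), it delivers $p$ at cost $C^*$. ∎

**Corollary.** *Under the hypotheses of Theorem 1, some loopless optimal network has mixers only at the product-streams.*

**Proof.** The network just constructed is one. ∎

**Proof of Theorem 2.** Processing a divider creates at most $2(n-1)$ new dividers, each with a strictly smaller nonempty label. Hence the algorithm terminates.

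Trace each plan $T_{k,s}$ of (A6), fed with $f_k$, through the generated structure, starting at the divider of $f_k$. On arrival at a divider labelled $I$, the plan carries the stream $f_k|_I$, whose components are exactly those in $I$. There are two possibilities.

- The plan applies a separator of type $i$. Both outlets are nonzero and $I$ is an interval, so $i,i+1\in I$. The algorithm has provided this separator, and the tracing continues at its two dividers.
- The plan delivers the stream to product $j$. By (A6), $p_j\ge\theta_sf_k|_I$ componentwise, so $p_j$ contains all components of $I$. The algorithm has provided this link.

Let $x_e$ be the sum of the weights $\theta_s$ of the plans traced through arc $e$. The weights at each feed-stream add up to 1, which gives (2). A plan entering a divider leaves by exactly one outlet, which gives (3). A plan entering a separator leaves by both outlets, which gives (4). By (A6), constraint (5) holds and the cost (1) equals $C^*$. The streams $x_eb_e$ thus turn the generated structure into an optimal network. ∎

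**Remark 1** (products specified by inequalities). Suppose that $p$ may be any point of a closed set $P$, as in Example 2 of the source. In the algorithm, say that product $j$ contains a component if it does so for some $p\in P$. The lemma applies to each feasible network with the products that it actually delivers. Choose $(C^*,p)$ to minimize the first coordinate on the compact set $K\cap(\mathbb R\times P)$. The rest of both proofs is unchanged.

**Remark 2** (difficulties depending on the components present). Suppose that a separator of type $i$ costs $d_i(J)|v|$, where $J$ is the set of components in its inlet $v$, and $0\le d_i(J)\le d_i(J')$ whenever $J\subseteq J'$. The deliveries of a plan are still linear in $v$, and its cost is positively homogeneous and superadditive. Since $\lambda_0\ge0$, this suffices for (A1) and (A2), while (A3) holds with $d_i(J)$ in place of $d_i$. The proofs of the theorems only scale the inlet of a separator or add proportional inlets. Both theorems therefore hold for these costs as well.

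## References

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, *24*, 265–272.

Borisevich, V., Sulaberidze, G., & Wood, H. (2003). The theory of isotope separation in cascades: problems and solutions. *Ars Separatoria Acta*, *2*, 107–124.

Cohen, K. (1951). *The theory of isotope separation as applied to the large-scale production of U-235*. New York: McGraw-Hill.

Conner, J. A., & Manousiouthakis, V. (2013). On the attainable region for separator networks. *AIChE Annual Meeting*, paper 203ae.

Fritz, T. (2017). Resource convertibility and ordered commutative monoids. *Mathematical Structures in Computer Science*, *27*, 850–938. arXiv:1504.03661.

Heckl, I., Kovács, Z., Friedler, F., Fan, L. T., & Liu, J. (2007). Algorithmic synthesis of an optimal separation network comprising separators of different classes. *Chemical Engineering and Processing*, *46*, 656–665.

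Kovács, Z., Ercsey, Z., Friedler, F., & Fan, L. T. (2000). Separation-network synthesis: global optimum through rigorous super-structure. *Computers & Chemical Engineering*, *24*, 1881–1900.

Quesada, I., & Grossmann, I. E. (1995). Global optimization of bilinear process networks with multicomponent flows. *Computers & Chemical Engineering*, *19*, 1219–1242.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton: Princeton University Press.
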